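\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Qq}{\mathbb Q}
\newcommand{\one}{\mathbf 1}
\newcommand{\T}{\mathcal T}
\newcommand{\bq}{\mathbf q}
\newcommand{\bk}{\mathbf k}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\cyc}{\operatorname{cyc}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Edge sticking and freezing for the non-Perron eigenvalues\\
of Gaussian softmax attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
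The second eigenvalue of an attention matrix is the rate at which its powers
collapse to rank one. It is determined here for independent Gaussian query and
key weights and orthonormal input rows, when the context length $\ell$ tends to
infinity, the head dimension satisfies $p\geq c\log\ell$, and the inverse
temperature satisfies $\beta^2/\log\ell\to\tau\in(0,\infty)\setminus\{2\}$.
For $\tau<2$ and every fixed $k\geq2$, the modulus $|\lambda_k(A)|$ is
asymptotic in probability to
\[
 \min_{1\leq s\leq2}\ \ell^{1/s-1}\bigl(1-s(s-1)\beta^2/p\bigr)^{-p/(2s)}.
\]
The minimizer leaves $s=2$ at a freezing threshold that depends on
$p/\log\ell$. For $\tau>2$, the spectrum has an explicit edge of order one,
with finitely many Poisson outliers arranged in regular polygons, and
$|\lambda_2(A)|$ has an explicit nondegenerate limit law. The proof conditions
on the keys and establishes a criterion for stochastic matrices with
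independent, identically distributed rows. The criterion has moment and
sparsity hypotheses but assumes no symmetry among the columns. Its lower bound
uses neither a limiting eigenvalue distribution nor a least singular value
estimate.
\end{abstract}

\section{Introduction}

A softmax attention matrix $A$ is the transition matrix of a Markov chain on the
$\ell$ tokens. Its powers approach a matrix of rank one at the exponential rate
$|\lambda_2(A)|$. The gap below the Perron mode has been proposed as a mechanism
of rank collapse \cite{Saada}. For Gaussian weights at fixed inverse temperature
$\beta$, with head dimension $p$ proportional to $\ell$, the singular values are
understood. Hayase, Collins and Karakida \cite{HCK} found their bulk law, and
Jerschow \cite{Jerschow} showed that the leading non-Perron singular values
stick to its upper edge. Since $A$ is not normal, these results give only upper
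bounds on $|\lambda_2(A)|$. They also stop short of the scale
$\beta\asymp\sqrt{\log\ell}$, on which the attention weights condense
\cite{Derrida,GG} and which was left open in \cite{HCK}.

This paper finds the leading non-Perron eigenvalues of the same Gaussian model
on that scale, for every head dimension $p\geq c\log\ell$. Write
$\beta^2\sim\tau\log\ell$. The simplest case is $p\gg\log^2\ell$, where
\[
 |\lambda_2(A)|\sim
 \begin{cases}
 e^{\beta^2/2}/\sqrt\ell,&0<\tau\leq1/2,\quad \beta^2\leq\frac12\log\ell,\\[1mm]
 \exp\bigl\{-\tfrac12(\sqrt{2\log\ell}-\beta)^2\bigr\},
   &1/2\leq\tau<2,\quad \beta^2\geq\frac12\log\ell,
 \end{cases}
\]
in probability. The first value is the root mean square Euclidean norm of a row.
The second is not a variance, and it takes over well before the rows condense at
$\tau=2$. When $p\asymp\log\ell$, both exponents change and so does the
threshold between them. For $\tau>2$, the second eigenvalue is of order one and
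stays random in the limit. The cases $\tau\in\{0,2,\infty\}$ and
$p=o(\log\ell)$ are not treated.

Three difficulties have to be overcome. First, beyond the freezing threshold the
second moment gives the wrong radius. Fractional moments suggest the right one,
but the usual martingale inequalities lose a constant at every step of a cycle,
and hence a constant in the radius. A Bonferroni-type identity for the centering
operators removes this loss. Second, given the keys, the coordinates of a row
are neither independent nor exchangeable. For $p\asymp\log\ell$, the relevant
weight is carried by a polynomially small fraction of the keys. The estimates
below therefore use no symmetry among the columns. Third, a lower bound is
needed for a non-normal matrix, at a radius that may be of a different order
from that of a typical eigenvalue. It is obtained by showing that a smaller
spectrum would make one coefficient of the characteristic polynomial predictable
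from the preceding ones. An integration by parts excludes this.

Conditioning on the keys, and removing the conditional mean together with the
Perron direction, are taken from \cite{Jerschow}. Locating outliers through the
reverse characteristic polynomial goes back to \cite{BZ,BCG}, and Coste
\cite{Coste} connected its limit to Poisson cycle counts. He also proposed to
derive a lower bound by contradiction from its radius of convergence. For
directed Erd\H{o}s--R\'enyi graphs and the directed configuration model, the
lower-bound problem is the subject of \cite{CZ,BordZhu}; those papers are not
used here. Upper bounds for sparse bistochastic matrices with exchangeable rows
are in \cite{BQZ}. For row-normalized independent weights of tail index
$\alpha<1$, Bordenave, Caputo, Chafa\"i and Piras \cite[Remark~1.3]{BCCP}
conjectured a spectral gap and suggested the radius $\sqrt{1-\alpha}$. In the
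attention model, with $\alpha=\sqrt{2/\tau}$, this is the edge exactly when
$\alpha\leq\alpha_c\approx0.68$. Finally, the minimization over an exponent
$s\leq2$ is familiar from directed polymers on trees \cite{DS,DES}, and the
integration by parts is in the spirit of Stein's method \cite{Stein}.

\paragraph{Organization.}
Section~\ref{sec:model} contains the main theorem, and Section~\ref{sec:edge}
examines its two edges. Section~\ref{sec:criterion} states the general
criterion, which is proved in Sections~\ref{sec:cycles}--\ref{sec:lower}.
Its hypotheses are checked for attention in Section~\ref{sec:keys}, and
Section~\ref{sec:completion} finishes the proof. Section~\ref{sec:branches}
makes the dependence on the head dimension explicit.

\section{Model and main result}\label{sec:model}

Let $X\in\R^{\ell\times d}$ be deterministic with $XX^\top=I_\ell$, and let
$W^Q,W^K\in\R^{d\times p}$ be independent standard Gaussian matrices. The rows
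$\bq_i$ of $Q=XW^Q$ and $\bk_j$ of $K=XW^K$ are then independent standard
Gaussian vectors in $\R^p$. Put
\[
 A_{ij}=\frac{\exp(\beta\,\bq_i^\top\bk_j/\sqrt p)}
 {\sum_{h=1}^\ell\exp(\beta\,\bq_i^\top\bk_h/\sqrt p)},\qquad L:=\log\ell .
\]
The dimension $d$ plays no further role. The standing assumptions are
\begin{equation}\label{eq:regime}
 \ell\to\infty,\qquad \liminf p/L>0,\qquad \beta^2/L\to\tau .
\end{equation}
Eigenvalues are ordered so that $\lambda_1=1\geq|\lambda_2|\geq\dots\geq|\lambda_\ell|$.

For $0<\tau<2$, define
\begin{equation}\label{eq:r}
 r_\ell:=\min_{1\leq s\leq2}\ \ell^{1/s-1}\bigl(1-s(s-1)\beta^2/p\bigr)^{-p/(2s)},
\end{equation}
where the expression is $+\infty$ if $s(s-1)\beta^2\geq p$.
For $2<\tau<\infty$, set $\alpha=\sqrt{2/\tau}$ and
\[
 \nu_\alpha(dw):=\frac{w^{-1-\alpha}(1-w)^{\alpha-1}}{\Gamma(\alpha)\Gamma(1-\alpha)}\,dw
 \quad(0<w<1),\qquad
 \varphi_\alpha(s):=\int w^s\,d\nu_\alpha=\frac{\Gamma(s-\alpha)}{\Gamma(s)\Gamma(1-\alpha)},
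\]
\[
 r^{(\alpha)}:=\min_{1\leq s\leq2}\varphi_\alpha(s)^{1/s}.
\]
Let $\nu_\alpha^{\circledast t}$ be the $t$-fold multiplicative convolution of
$\nu_\alpha$. Take independent Poisson processes $\Pi_t$, $t\geq1$, with
intensities $t^{-1}\nu_\alpha^{\circledast t}$. The multiset $\Xi_\alpha$
consists of all complex $t$th roots of all points $w>(r^{(\alpha)})^t$ of
$\Pi_t$, for all $t\geq1$.

\begin{theorem}[The non-Perron spectral edge]\label{thm:main}
Assume \eqref{eq:regime}, and fix $k\geq2$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $0<\tau<2$, then $|\lambda_k(A)|/r_\ell\to1$ in probability.
\item If $2<\tau<\infty$, then $\Xi_\alpha$ is almost surely finite, and it is
empty with probability strictly between zero and one. The point process
$\{\lambda_2,\dots,\lambda_\ell\}$ converges in law to $\Xi_\alpha$, vaguely on
$\{|z|>r^{(\alpha)}\}$. Moreover, $|\lambda_k(A)|$ converges in law to the
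$(k-1)$st largest modulus in $\Xi_\alpha$, read as $r^{(\alpha)}$ if there are
fewer than $k-1$ points. In particular,
\[
 \Pp(|\lambda_2(A)|\leq x)\longrightarrow
 \begin{cases}
 0,&x<r^{(\alpha)},\\
 \exp\Bigl\{-\sum_{t\geq1}t^{-1}\nu_\alpha^{\circledast t}\bigl((x^t,1)\bigr)\Bigr\},
 &r^{(\alpha)}<x\leq1 .
 \end{cases}
\]
\end{enumerate}
\end{theorem}

Constants $c,C>0$ do not depend on $\ell$ and may change from line to line.
Inequalities are asserted for all sufficiently large $\ell$.

\section{The limiting edge}\label{sec:edge}

Put $v(s)=(1-s(s-1)\beta^2/p)^{-1}$ and $g(s)=(1-s)L+\frac p2\log v(s)$, so that
$\log r_\ell=\min_{[1,2]} g(s)/s$.

\begin{proposition}\label{prop:edge}
Assume \eqref{eq:regime} with $0<\tau<2$. The minimum in \eqref{eq:r} is attained
at a unique $\theta$, and $\theta g'(\theta)\leq g(\theta)$, with equality if
$\theta<2$. There are constants $\theta_0>1$ and $c>0$ such that, with
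$v_*=v(\theta)$,
\[
 \theta\geq\theta_0,\qquad \theta^2\beta^2v_*\leq2L,\qquad
 \ell^{-1/2}\leq r_\ell\leq\ell^{-c}.
\]
\end{proposition}

\begin{proof}
Differentiation gives
\begin{equation}\label{eq:entropy}
 s^2\bigl(g(s)/s\bigr)'=sg'(s)-g(s)
 =\tfrac12s^2\beta^2v(s)+\tfrac p2\bigl(v(s)-1-\log v(s)\bigr)-L .
\end{equation}
The right side is strictly increasing, and it diverges if $v(s)$ does. Since
$\beta^2/p$ is bounded and $\tau<2$, it is at most $-cL$ on a fixed interval
$[1,\theta_0]$. The claims follow from this, $g(1)=0$ and $g(s)\geq(1-s)L$.
\end{proof}

\begin{proposition}\label{prop:alpha}
For $0<\alpha<1$, the minimizer $\theta$ defining $r^{(\alpha)}$ is unique and
exceeds one. It satisfies $(\log\varphi_\alpha)'(\theta)\leq\log r^{(\alpha)}$,
with equality if $\theta<2$. Let $\Psi=\Gamma'/\Gamma$. The function
\[
 \alpha\longmapsto2\Psi(2-\alpha)-2\Psi(2)-\log(1-\alpha)
\]
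has a unique zero $\alpha_c\approx0.68$ in $(0,1)$. One has
$r^{(\alpha)}=\sqrt{1-\alpha}$ for $\alpha\leq\alpha_c$ and
$r^{(\alpha)}<\sqrt{1-\alpha}$ for $\alpha>\alpha_c$.
\end{proposition}

\begin{proof}
The function $s(\log\varphi_\alpha)'-\log\varphi_\alpha$ is strictly increasing
by log-convexity. It equals $\Psi(1-\alpha)-\Psi(1)<0$ at $s=1$ and equals the
displayed function at $s=2$. The displayed function vanishes at $\alpha=0$ and
diverges as $\alpha\to1$. With $x=1-\alpha$, its derivative is
$x^{-1}\bigl(1-2\sum_{n\geq1}x/(n+x)^2\bigr)$. The series increases on $(0,1]$
from $0$ to $\pi^2/6-1>1/2$. Hence the derivative is first negative and then
positive as $\alpha$ increases. Finally, $\varphi_\alpha(2)=1-\alpha$.
\end{proof}

\section{Exact Perron reduction and a general criterion}\label{sec:criterion}

Given $K$, the rows of $A$ are independent and identically distributed. The next
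four sections concern any stochastic matrix with this property. Thus
$A_{ij}=\mathsf a(\omega_i,j)$, where the $\omega_i$ are independent copies of a
random element $\omega$, and $\mathsf a(\omega,\cdot)$ is a probability vector
on $\{1,\dots,\ell\}$. All of these objects may depend on $\ell$.

Fix $\theta_0>1$ and sequences $r\in[1/\ell,1]$ and $\theta\in[\theta_0,2]$. Put
$W=\mathsf a/r$ and $W_{ij}=W(\omega_i,j)$. Define a measure on pairs
$(\omega,j)$ by
\[
 \Qq(f):=\sum_{j=1}^\ell\E\bigl[W(\omega,j)^\theta f(\omega,j)\bigr].
\]
The hypotheses are as follows.
\begin{enumerate}[label=(H\arabic*)]
\item $\Qq(1)\to1$.
\item There is $c_0\in(0,1]$ with the following property. For every $\eta>0$
there are $c_\eta>0$ and, for large $\ell$, a set $\T$ of \emph{typical} pairs
and a number $D\in[1,\ell]$, such that $\Qq(\T^c)\leq\ell^{-c_\eta}$ and
\begin{equation}\label{eq:sparse}
 W\leq\ell^\eta\text{ on }\T,\qquad
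 \sup_\omega\#\{j:(\omega,j)\in\T\}\leq D,\qquad
 \max_j\E\bigl[(W^\theta1_\T)(\omega,j)\bigr]\leq\frac{\ell^{-c_0}}D .
\end{equation}
\item There are $1\leq b=o(L)$ and $\mathfrak m\geq0$, with $\mathfrak m=0$
whenever $\theta<2$, such that the image of $\Qq$ under
$\xi:=(\log W+\mathfrak m)/b$ converges weakly to a probability law with mean
zero and variance $\varsigma^2\in(0,\infty)$.
\end{enumerate}
The number $D$ may be a power of $\ell$, and different columns may carry very
different mass.

A \emph{cycle} $\gamma$ is a directed cycle on distinct vertices; loops are
allowed. List $|\gamma|$ copies of the geometric mean
$(\prod_{(i,j)\in\gamma}A_{ij})^{1/|\gamma|}$ for every cycle, and let $\rho_k$
be the $k$th largest entry of the list.

\begin{theorem}\label{thm:general}
Under \textup{(H1)--(H3)}, for each fixed $k\geq1$,
\[
 \frac{|\lambda_{k+1}(A)|}{\max\{r,\rho_k\}}\xrightarrow{\Pp}1 .
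\]
\end{theorem}

Let $B_{ij}=W_{ij}-\E W_{ij}$. Since $A\one=\one$ and $\E A=\one\pi_0^\top$ for a
probability vector $\pi_0$, the eigenvalues of $B$ are exactly
$0,\lambda_2/r,\dots,\lambda_\ell/r$. The object of study is therefore
\[
 P(z):=\det(I-zB)=\sum_{t\geq0}e_tz^t .
\]
Let $\E_i$ integrate out $\omega_i$, and put $\Delta_i=1-\E_i$,
$\E_J=\prod_{i\in J}\E_i$ and $\Delta_J=\prod_{i\in J}\Delta_i$. The letter $\pi$
denotes a permutation of a subset $I(\pi)$ of the vertices. Its size is
$|\pi|=|I(\pi)|$, and it has $\cyc(\pi)$ cycles. A \emph{kernel} is a family
$(F_\pi)$ in which $F_\pi$ depends only on $(\omega_i)_{i\in I(\pi)}$. Write
$\Delta F_\pi=\Delta_{I(\pi)}F_\pi$ and $w_\pi=\prod_{i\in I(\pi)}W_{i\pi(i)}$.
The expansion in principal minors reads
\begin{equation}\label{eq:et}
 e_t=\sum_{|\pi|=t}(-1)^{\cyc(\pi)}\Delta w_\pi .
\end{equation}
An edge $(i,j)$ is called typical if $(\omega_i,j)\in\T$. Let $\T_\pi$ be the
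event that all edges of $\pi$ are typical.

\section{Sums over weighted cycles}\label{sec:cycles}

This section uses only (H1), (H2) and $0\leq W\leq\ell$. Because the rows have a
common law, $\E w_\pi^\theta$ depends only on $I(\pi)$. It follows that
\begin{equation}\label{eq:mass}
 \sum_{|\pi|=t}\E w_\pi^\theta\leq\Qq(1)^t,\qquad
 \sum_{|\pi|=t}2^{\cyc(\pi)}\E w_\pi^\theta\leq(t+1)\Qq(1)^t .
\end{equation}
More generally, $\sum_{|\pi|=t}\E[w_\pi^\theta h]\leq\Qq^{\otimes t}(h)$ for every
symmetric function $h\geq0$ of the pairs $(\omega_i,\pi(i))$.

\subsection{Second and first moments}

\begin{lemma}\label{lem:L2}
If $t\leq L^2$ and $|F_\pi|\leq w_\pi^{\theta/2}$, then
\[
 \E\Bigl(\sum_{|\pi|=t}\Delta F_\pi\Bigr)^2
 \leq\sum_{|\pi|=t}\E F_\pi^2+\ell^{-c}(1+o(1))^t .
\]
\end{lemma}

\begin{proof}
Let $U\in\R^\ell$ have entries $W(\omega,j)^{\theta/2}$, and put
$S=\E UU^\top+\E U\,\E U^\top\preceq2\E UU^\top$. Take $\eta=1$ in (H2). By
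Cauchy--Schwarz and \eqref{eq:sparse}, the typical part of $U$ has second moment
matrix of norm at most $\ell^{-c_0}$. That of the remaining part has trace at
most $\ell^{-c_1}$. Hence $\norm S\leq\ell^{-c}$ and $\Tr S=1+o(1)$.

Terms with different supports are orthogonal, and
$\E(\Delta F_\pi)^2\leq\E F_\pi^2$. For a common support $I$,
\begin{equation}\label{eq:pair}
 |\E\,\Delta F_\pi\Delta F_{\pi'}|
 \leq\sum_{J\subset I}\E\bigl[|F_\pi|\,\E_J|F_{\pi'}|\bigr]
 \leq\prod_{i\in I}S_{\pi(i)\pi'(i)} .
\end{equation}
Summation over $I$ and $\pi\neq\pi'$ gives at most
\[
 \sum_{\sigma\in\mathfrak S_t\setminus\{\mathrm{id}\}}\
 \prod_{\gamma\text{ cycle of }\sigma}\Tr S^{|\gamma|}
 \leq(\Tr S)^t\Bigl[\prod_{j<t}\Bigl(1+\frac{j\norm S}{\Tr S}\Bigr)-1\Bigr].
\]
The bracket is $O(t^2\ell^{-c})$.
\end{proof}

Expanding $\Delta$ in $L^1$ costs a factor $2^t$. The next lemma replaces it by
$e^{\epsilon t}$.

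\begin{lemma}\label{lem:L1}
For every $\epsilon>0$, if $t\leq L^2$ and $|F_\pi|\leq w_\pi^\theta$, then
\[
 \E\Bigl|\sum_{|\pi|=t}\Delta F_\pi\Bigr|
 \leq C_\epsilon e^{\epsilon t}\sum_{|\pi|=t}2^{\cyc(\pi)}\E|F_\pi|+\ell^{-2}.
\]
\end{lemma}

\begin{proof}
The claim is immediate for bounded $t$, so assume that $t$ exceeds a large
constant. Choose $\delta>0$ so that $n=\lfloor\delta t\rfloor$ satisfies
$\binom{2t+n}{n}\leq e^{\epsilon t}$. Use (H2) with $\eta=c_0\delta/24$.

The part of $F$ with more than $\eta t$ atypical edges contributes at most
$8^t\ell^{-c_\eta\eta t}\leq\ell^{-3}$ and is discarded. Put
$V=W^\theta1_\T+\ell^{-3}$ and $\bar V_j=\E V(\omega,j)$. The remaining kernel
satisfies $|F_\pi|\leq\ell^{5\eta t}\prod_iV(\omega_i,\pi(i))$, and
\begin{equation}\label{eq:V}
 V\leq2\ell^{2\eta},\qquad \sum_jV(\omega,j)\leq2D\ell^{2\eta},\qquad
 \sum_j\bar V_j\leq2,\qquad \bar V_j\leq2\ell^{-c_0}/D .
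\end{equation}

For $\pi$ with support $I$, introduce the polynomials
\[
 \kappa(x)=\sum_{i\in I}(1-x_i)x_{\pi(i)},\qquad
 \Phi_\pi(x)=\prod_{j=1}^n\Bigl(1-\frac{\kappa(x)}j\Bigr)
 \prod_{\gamma\text{ cycle of }\pi}\Bigl(1-\prod_{i\in\gamma}x_i\Bigr).
\]
The integer $\kappa(1_J)$ counts the edges from $I\setminus J$ to $J$. If it
vanishes, $J$ is a union of cycles. Hence $\Phi_\pi(0)=1$, and
$\Phi_\pi(1_J)=0$ for every nonempty $J$ with $\kappa(1_J)\leq n$. In all cases
$|\Phi_\pi(1_J)|\leq2^t$. Substituting the commuting projections $\E_i$ for the
$x_i$ gives
\begin{equation}\label{eq:bonf}
 \Delta F_\pi=\Phi_\pi\bigl((\E_i)_{i\in I}\bigr)F_\pi
 -\sum_{J:\,\kappa(1_J)>n}\Phi_\pi(1_J)\,\Delta_{I\setminus J}\E_JF_\pi .
\end{equation}
The absolute values of the coefficients of $\Phi_\pi$ sum to at most
$\binom{2t+n}n2^{\cyc(\pi)}$. The first term therefore gives the main term of
the lemma.

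In the second term, fix the value $\kappa>\delta t$ and group by the restriction
$\sigma$ of $\pi$ to $I'=I\setminus J$. This injection has $\kappa$ values
outside $I'$, and $I'\setminus\sigma(I')$ has $\kappa$ elements. To recover
$(\pi,J)$, one chooses $|J|-\kappa$ further vertices and one of $|J|!$
bijections. The contribution is thus $\sum_\sigma\Delta_{I'}G_\sigma$, with
\[
 |G_\sigma|\leq(4t)^t\ell^{5\eta t}
 \prod_{i\in I'}V(\omega_i,\sigma(i))\prod_{j\in I'\setminus\sigma(I')}\bar V_j .
\]
Estimate its second moment as in \eqref{eq:pair}, now with
$S_{jj'}=\E V(\omega,j)V(\omega,j')+\bar V_j\bar V_{j'}$. By \eqref{eq:V},
\[
 \sum_{j'\in I'}S_{jj'}\leq4t\ell^{2\eta}\bar V_j,\qquad
 \sum_{j'}S_{jj'}\leq4D\ell^{2\eta}\bar V_j .
\]
Fix $\sigma$ and sum over the second injection $\sigma'$ with domain $I'$. Its
$\kappa$ values outside $I'$ cost $D^\kappa$. Its $\kappa$ factors $\bar V_j$ are
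together at most $(2\ell^{-c_0}/D)^\kappa$. What remains is
$\prod_{j\in I'\cup\sigma(I')}\bar V_j$, whose sum over $\sigma$ is at most
$e^2(t+1)^t$. The second moment is therefore bounded by
\[
 (Ct)^{Ct}\ell^{12\eta t-c_0\kappa}\leq\ell^{-c_0\delta t/3}\leq\ell^{-6}.
\]
Summing over the at most $t$ values of $\kappa$ finishes the proof.
\end{proof}

Set $N_s(f):=(\sum_i\E|\Delta_if|^s)^{1/s}$. If $f=\sum_{|\pi|=t}\Delta F_\pi$,
then $\Delta_if$ is the subsum over $I(\pi)\ni i$, and $N_2(f)^2=t\,\E f^2$.

\begin{corollary}\label{cor:scale}
Let $|F_\pi|\leq w_\pi$ and $f=\sum_{|\pi|=t}\Delta F_\pi$. If $t\leq L^2$, then
$\E|f|\leq C_\epsilon e^{\epsilon t}$ for every $\epsilon>0$. Let $f^{\leq x}$ and
$f^{>x}$ be obtained by restricting the kernel to $w_\pi\leq x$ and $w_\pi>x$.
If $t=O(L)$ and $s\in(1,\theta_0)$ is fixed, then uniformly in $x>0$,
\[
 N_2(f^{\leq x})\leq\ell^{o(1)}x^{1-\theta/2},\qquad
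 N_s(f^{>x})\leq\ell^{o(1)}x^{1-\theta/s}.
\]
\end{corollary}

\begin{proof}
Use $w\leq x^{1-\theta/2}w^{\theta/2}$ for $w\leq x$, and
$w\leq x^{1-\theta}w^\theta$ for $w>x$. The two lemmas and \eqref{eq:mass} give
the first two claims. For the part with $x<w_\pi\leq2x$, they give
$N_2\leq\ell^{o(1)}x^{1-\theta/2}$ and $N_1\leq\ell^{o(1)}x^{1-\theta}$; for the
latter, apply Lemma~\ref{lem:L1} to each $\Delta_if$. Interpolation yields
$N_s\leq\ell^{o(1)}x^{1-\theta/s}$. Now sum over dyadic scales.
\end{proof}

\subsection{Overlapping cycles}

A tuple of permutations is \emph{compatible} if any two of the cycles occurring
in it are equal or vertex-disjoint. A kernel is \emph{tame} if it is supported
on single cycles and vanishes unless every subpath, including the whole cycle,
has $W$-weight at most $\ell^\eta$.

\begin{lemma}\label{lem:overlap}
Fix $m\geq2$. There are $\eta,c>0$, depending only on $m$ and $c_0$, for which
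the following holds. Let $\T$ satisfy \eqref{eq:sparse}. Let $F^1,\dots,F^m$ be
kernels on permutations of size $O(L)$, with
$|F^a_\pi|\leq w_\pi^{\theta/2}1_{\T_\pi}$, and let $F^a$ be tame for $a\geq3$.
Then
\[
 \sum\Bigl|\E\prod_{a=1}^m\Delta F^a_{\pi_a}
 -1_{\mathrm{compatible}}\,\E\prod_{a=1}^mF^a_{\pi_a}\Bigr|\leq\ell^{-c},
\]
where the sum is over tuples in which no vertex is visited exactly once. Any
smaller $\eta$ is also admissible.
\end{lemma}

For the omitted tuples, $\E\prod_a\Delta F^a_{\pi_a}=0$.

\begin{proof}
\emph{Step 1: diagrams.}
Expand $\Delta F^a_{\pi_a}=\sum_{J_a}(-1)^{|J_a|}\E_{J_a}F^a_{\pi_a}$. Realize
$\E_{J_a}$ by letting the edges of $\pi_a$ that leave $J_a$ use private
independent copies of the row variables. In the union of the $\pi_a$, mark a
vertex if it has two distinct in-neighbours, has two distinct out-neighbours, or
belongs to some $J_a$. Let $d$ be the number of marked vertices. The terms with
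$d=0$ are exactly those subtracted in the statement, so assume $d\geq1$.

The unmarked vertices form at most $md$ directed paths, together with some
isolated cycles. A permutation that meets one of these pieces contains all of
it. At most $m$ of the isolated cycles are visited by a $\pi_a$ with $a\geq3$.

\emph{Step 2: selecting one edge at each vertex.}
At each vertex, retain the outgoing factors $W^{\theta/2}$ of the two visiting
permutations with the smallest indices. Each remaining factor is at most
$\ell^\eta$ at a marked vertex. On an unmarked piece, the remaining factors
belong to tame kernels, and their product is at most $\ell^{m\eta}$. Their total
is thus at most $\ell^{C_m\eta d}$.

Apply $2xy\leq x^2+y^2$ to the products of the first and of the second retained
factors. It remains to integrate a product containing $W^\theta$ on one
\emph{selected} edge out of every vertex, and $1_\T$ on every edge. Fix the
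unlabelled diagram. Since the rows have a common law, the label of a vertex
enters only as a column index. The sum may then be extended to non-injective
labellings, with the variables at different vertices kept independent.

\emph{Step 3: summing the labels.}
Process the vertices in some order. Processing $u$ means integrating its
variables and summing the labels of its still unlabelled out-neighbours. Let
$u^+$ be the head of its selected edge. There are three cases.
\begin{enumerate}[label=(\alph*),nosep]
\item If $u^+$ is already labelled, the selected factor costs $\ell^{-c_0}/D$.
\item If $u^+$ is unlabelled and another edge from $u$ to $u^+$ uses a different
variable, the indicator of that edge leaves at most $D$ labels. The selected
factor again costs $\ell^{-c_0}/D$.
\item Otherwise, the selected factor and the label of $u^+$ together cost at
most $\Qq(1)$.
\end{enumerate}
Every other new label is confined to $D$ values by an indicator. If $n'$
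vertices fall under (a) or (b), then exactly $n'$ labels are assigned through
indicators. There are $O(L)$ vertices, so the sum is at most
$\ell^{o(1)-c_0n'}$.

Let $d_1$ count the vertices with at least two in-neighbours. If all
in-neighbours of such a vertex select it, one of them falls under (a).
Otherwise, in a uniformly random order, the vertex is labelled through an
indicator with probability at least $1/m$. Hence some order has
$n'\geq d_1/(2m)$. By counting edges, at most $(m-1)d_1$ vertices have two
out-neighbours. A vertex of $\bigcup_aJ_a$ with a single out-neighbour never
falls under (c). Thus $d\leq md_1+n'\leq(2m^2+1)n'$.

\emph{Step 4: counting diagrams.}
The components containing marked vertices are described by finite data at each
marked vertex, together with the length and endpoint of each path leaving it.
With the isolated cycles visited by tame kernels, this gives at most $L^{C_md}$
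possibilities. The other isolated cycles form a permutation visited by $\pi_1$
and $\pi_2$ only. For each size, the reciprocals of the automorphism counts of
its cycle types sum to one. The total is therefore at most
\[
 \ell^{o(1)}\sum_{d\geq1}\bigl(L^{C_m}\ell^{C_m\eta-c_0/(2m^2+1)}\bigr)^d,
\]
which is at most $\ell^{-c}$ for small $\eta$.
\end{proof}

\section{Upper spectral confinement and outliers}\label{sec:upper}

Functions in this section are viewed in the space of holomorphic functions on
the unit disc, with locally uniform convergence.

\begin{proposition}\label{prop:upper}
Under \textup{(H1)--(H2)}, the sequence $P$ is tight. There are real random
variables $\widetilde w_\gamma$ such that
\[
 P-\widetilde P\xrightarrow{\Pp}0,\qquad
 \widetilde P(z):=\prod_{|\gamma|\leq L}(1-\widetilde w_\gamma z^{|\gamma|}).
\]
For each fixed $t$, $\max_{|\gamma|=t}|\widetilde w_\gamma-w_\gamma|\to0$ in
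probability. Uniformly in $t$,
\begin{equation}\label{eq:long}
 \sum_{|\gamma|=t}\E\bigl(|\widetilde w_\gamma|^\theta+w_\gamma^\theta\bigr)
 \leq2(1+o(1))^t .
\end{equation}
\end{proposition}

\begin{proof}
\emph{Tightness.}
Put $n=\lfloor L^2\rfloor-1$ and $P_n=\sum_{t\leq n}e_tz^t$. By \eqref{eq:et} and
Corollary~\ref{cor:scale}, $P_n$ is tight. To control the higher coefficients,
write $\operatorname{adj}(I-zB)=\sum_tH_tz^t$.

The product $-B_{ij}(H_t)_{ji}$ is the subsum of $e_{t+1}$ over $\pi(i)=j$. The
cofactor $(H_t)_{ji}$ does not involve column $j$. One may therefore replace
$W(\cdot,j)$ by $\ell^{-3}$ times an independent fair Bernoulli variable and
remove column $j$ from $\T$. This preserves (H1)--(H2), uniformly in $j$, and
makes $|B_{ij}|=\ell^{-3}/2$. Corollary~\ref{cor:scale} now gives
$\E\norm{H_t}\leq C_\epsilon\ell^5e^{\epsilon t}$ for $t\leq n$.

Fix $\rho<1$. With probability tending to one, on $|z|\leq\rho$,
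\[
 \Bigl\|\sum_{t\leq n}H_tz^t\Bigr\|\leq\ell^6,\qquad
 \norm{z^{n+1}BH_n}+|P'_{n+1}(z)-P_n'(z)|\leq e^{-cn}.
\]
The following identities are exact:
\[
 (I-zB)\sum_{t\leq n}H_tz^t=P_n(z)I-z^{n+1}BH_n,\qquad
 -\Tr\Bigl(B\sum_{t\leq n}H_tz^t\Bigr)=P_{n+1}'(z).
\]
Wherever $|P_n(z)|\geq1/\ell$, they show that $I-zB$ is invertible and that
\[
 P'/P=-\Tr B(I-zB)^{-1}=P_n'/P_n+O(e^{-cn/2}).
\]
Pass to a subsequence and a Skorokhod representation in which $P_n$ converges.
The limit equals one at the origin. Choose a circle of radius close to $\rho$,
and a radial segment joining it to the origin, on which the limit has no zero.
Integration along these curves gives $P/P_n\to1$ on the circle. By the maximum
principle, $P-P_n\to0$ inside it. Thus $P$ is tight.

\emph{The cycle product.}
Use (H2) with $\eta\to0$ so slowly that $\Qq(\T^c)\to0$. Let $\widetilde B$ be
the centered version of $W1_\T$, and put
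$\widetilde w_\gamma=\prod_{(i,j)\in\gamma}\widetilde B_{ij}
=\Delta(w_\gamma1_{\T_\gamma})$. Write $a_j=\E(W^\theta1_\T)(\omega,j)$ and
$p_j=\Pp((\omega,j)\in\T)$. Then $\sum_ja_jp_j\leq\ell^{-c_0}$, and H\"older's
inequality gives
\[
 \sum_j\bigl(\E(W1_\T)(\omega,j)\bigr)^\theta\leq\sum_ja_jp_j^{\theta-1}
 \leq2\ell^{-c_0(\theta-1)} .
\]
Hence $\sum_j\E|\widetilde B_{1j}-W_{1j}|^\theta\to0$. Taking tensor powers
proves \eqref{eq:long}. It also gives
$\sum_{|\gamma|=t}\E|\widetilde w_\gamma-w_\gamma|^\theta\to0$ for fixed $t$.
Since $|(1-x)e^x|\leq e^{4|x|^\theta}$ for complex $x$,
\[
 \log|\widetilde P(z)|\leq\sum_{t\leq L}|z|^t
 \Bigl(\Bigl|\sum_{|\gamma|=t}\widetilde w_\gamma\Bigr|
 +4\sum_{|\gamma|=t}|\widetilde w_\gamma|^\theta\Bigr).
\]
Corollary~\ref{cor:scale} and \eqref{eq:long} make $\widetilde P$ tight.

It remains to compare the coefficients of a fixed order $t$. That of
$\widetilde P$ is a sum over sets of distinct cycles of total length $t$. The
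sets containing two intersecting cycles contribute $o(1)$ in $L^2$, by
Lemma~\ref{lem:overlap} applied to at most $2t$ cycles. Indeed, these cycles are
tame, $w_\gamma1_{\T_\gamma}\leq\ell^{o(1)}w_\gamma^{\theta/2}$, and no tuple that
occurs is compatible. The disjoint sets give \eqref{eq:et} with
$w_\pi1_{\T_\pi}$ in place of $w_\pi$. In the difference from $e_t$, the part
with $w_\pi\leq1$ tends to zero in $L^2$ by Lemma~\ref{lem:L2}. The part with
$w_\pi>1$ has $L^1$ norm at most $C_t\Qq(\T^c)$.
\end{proof}

By \eqref{eq:long} and Markov's inequality, for every $\epsilon>0$,
\begin{equation}\label{eq:nolong}
 \lim_{t\to\infty}\limsup_{\ell\to\infty}
 \Pp\bigl(\exists\gamma:\ |\gamma|>t,\
 \max\{w_\gamma,|\widetilde w_\gamma|\}>(1+\epsilon)^{|\gamma|}\bigr)=0 .
\end{equation}
The reciprocal zeros of $\widetilde P$ are the $|\gamma|$th roots of the numbers
$\widetilde w_\gamma$. Hurwitz's theorem therefore matches the eigenvalues of $B$
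outside the unit disc with the roots of the short cycle weights. In particular,
\begin{equation}\label{eq:upper}
 \max\{1,|\lambda_{k+1}(A)|/r\}-\max\{1,\rho_k/r\}\xrightarrow{\Pp}0 .
\end{equation}

\section{The matching lower bound}\label{sec:lower}

\begin{proposition}\label{prop:lower}
Assume \textup{(H1)--(H3)}, and fix $k\geq0$ and $\varrho\in(0,1)$. With
probability tending to one, $B$ has more than $k$ eigenvalues of modulus greater
than $\varrho$.
\end{proposition}

Together with \eqref{eq:upper}, this proves Theorem~\ref{thm:general}. Fix
$M\geq1$ with $\varrho^M\leq e^{-3}$, and put $n=\lceil ML\rceil$. Thus
$\ell\varrho^n\leq\ell^{-2}$.

\subsection{A small spectrum makes one coefficient predictable}

For $\epsilon\in(0,1/4)$ and $C_0>1$, consider the real polynomials
$f(z)=\prod_{j\leq\ell}(1-\zeta_jz)=\sum_tx_tz^t$ such that $|f|\leq C_0$ on
$|z|\leq1-\epsilon$ and at most $k$ of the $|\zeta_j|$ exceed $\varrho$. Let
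$\mathcal B\subset\R^n$ be the set of their coefficient vectors
$(x_1,\dots,x_n)$.

\begin{lemma}\label{lem:rigid}
There is $C=C(k,\varrho,\epsilon,C_0)$ such that, with
$\Lambda=Cn(1-2\epsilon)^{-n}$,
\[
 |x_n-\widetilde x_n|\leq\Lambda\Bigl(\max_{t<n}|x_t-\widetilde x_t|+\ell^{-2}\Bigr)
 \qquad(x,\widetilde x\in\mathcal B).
\]
\end{lemma}

\begin{proof}
Write $f=ue^h$, where $u=\prod_{|\zeta_j|>\varrho}(1-\zeta_jz)$ and $h(0)=0$. The
coefficient of $z^{t-1}$ in $h'$ has modulus at most $\ell\varrho^t$. The
$\zeta_j$ are bounded because $f(0)=1$ and $|f|\leq C_0$. Choose a circle of
radius in $[1-3\epsilon/2,1-\epsilon]$ at distance at least
$c\epsilon/(k+1)$ from the zeros of $u$. Then $|e^h|\leq C$ on it. The
Borel--Carath\'eodory inequality gives $|h|\leq C$ on $|z|\leq1-2\epsilon$.

For two such polynomials,
\[
 e^{-h-\widetilde h}\bigl[(f-\widetilde f)'\widetilde f-(f-\widetilde f)\widetilde f'\bigr]
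 =u'\widetilde u-u\widetilde u'+u\widetilde u(h'-\widetilde h').
\]
Compare the coefficients of $z^{n-1}$. On the right the coefficient is
$O(\ell\varrho^n)$, since $n>2k$. On the left, by Cauchy's estimates, it is
\[
 n(x_n-\widetilde x_n)
 +O\Bigl(n^2(1-2\epsilon)^{-n}\max_{t<n}|x_t-\widetilde x_t|\Bigr).\qedhere
\]
\end{proof}

\subsection{A test statistic for long cycles}

Put $\epsilon_0=(\theta_0-1)/8$. For a constant $a\in(0,1)$, let
\[
 y=\ell^{-a},\qquad \delta=y^{1-\theta/2+2\epsilon_0}\in[y,1].
\]

\begin{lemma}\label{lem:test}
If $a$ is small enough, there are a random variable $T$ and a number
$\mathfrak s\geq\delta y^{-\epsilon_0}$ such that $\sum_i\Delta_iT=nT$ and
$\E T^2\leq\ell^{o(1)}$. Moreover, uniformly for $1\leq t\leq n$,
\begin{align}
 \E\Bigl|\sum_i\Delta_iT\,\Delta_ie_t+n\mathfrak s1_{\{t=n\}}\Bigr|
 &\leq\ell^{o(1)}\delta,\label{eq:lln}\\
 \sum_i\E\Bigl[|\Delta_iT|\min\bigl\{|\Delta_ie_t/\delta|,|\Delta_ie_t/\delta|^2\bigr\}\Bigr]
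 &\leq\ell^{o(1)}.\label{eq:taylor}
\end{align}
\end{lemma}

\begin{proof}
Fix an even $m\geq4/(\theta_0-1)$, and let $m'=m/(m-1)<\theta_0$. Choose $\eta$
admissible in Lemma~\ref{lem:overlap} for $2$, $4$ and $m$ kernels, and take
$\T$ from (H2). Let $c_*$ be the minimum of $c_\eta$ and of the corresponding
exponents in Lemmas~\ref{lem:L2} and~\ref{lem:overlap}. None of these depends on
$a$.

For $|\gamma|=n$, let $\mathcal E_\gamma$ be the event that all edges of $\gamma$
are typical, all its subpaths have weight at most $\ell^\eta$, and
$w_\gamma\leq y$. Define
\[
 \phi_\gamma=w_\gamma^{\theta/2}1_{\mathcal E_\gamma},\qquad
 T=\sum_{|\gamma|=n}\Delta\phi_\gamma,\qquad
 \mathfrak s=\sum_{|\gamma|=n}\E w_\gamma\phi_\gamma\leq\ell^{o(1)}.
\]
Clearly $\sum_i\Delta_iT=nT$, and Lemma~\ref{lem:L2} bounds $\E T^2$.

\emph{Step 1: the size of $\mathfrak s$.}
The number $n\mathfrak s$ is the $\Qq^{\otimes n}$-integral of
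$w^{1-\theta/2}1_{\mathcal E}$ over sequences of $n$ steps with distinct columns.
Let $h=\lfloor\varsigma^2/(4a^2)\rfloor$. Call a block of $h$ steps \emph{up} if
every step has $|\xi|\leq h$ and their sum is at least $\varsigma\sqrt h$. Call it
\emph{down} if instead the sum is at most $-\varsigma\sqrt h$. By (H3) and the
central limit theorem, each kind has mass at least $1/8$ when $a$ is small and
$\ell$ is large. By (H2), the mass remains at least $1/10$ if the steps must be
typical and their columns must be new.

Consider the line through the origin with slope $-(1+\epsilon_0/2)aL/(nb)$. The
modulus of this slope is at most $2a\leq\varsigma/\sqrt h$. Require each block to
be down if the running sum of $\xi$ is above the line, and up otherwise. The
running sum then stays within $O(h^2)$ of the line, and the resulting sequences
have mass at least $\ell^{-CMa^2}$. Since $bh^2=o(L)$ and $\log W\leq b\xi$, they
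satisfy $\mathcal E$. If $\theta<2$, then $\log W=b\xi$, and they also satisfy
$w=y^{1+\epsilon_0/2+o(1)}$. In either case
\[
 \mathfrak s\geq\ell^{-CMa^2-o(1)}y^{1-\theta/2+\epsilon_0/4}
 \geq y^{1-\theta/2+\epsilon_0}
\]
for small $a$, as required.

\emph{Step 2: proof of \eqref{eq:taylor}.}
Expand $\sum_i\E(\Delta_iT)^m$. A compatible tuple of cycles through a common
vertex consists of $m$ copies of one cycle. Lemma~\ref{lem:overlap} therefore
gives, for small $a$,
\begin{equation}\label{eq:Nm}
 N_m(T)^m\leq n\sum_\gamma\E\phi_\gamma^m+n\ell^{-c_*}
 \leq\ell^{o(1)}y^{\theta(m-2)/2}.
\end{equation}
Split $e_t$ at weight $\delta$, and use
$\min\{|u+u'|,|u+u'|^2\}\leq C(|u|^{2/m'}+|u'|)$. By H\"older's inequality and
Corollary~\ref{cor:scale}, the left side of \eqref{eq:taylor} is at most
\[
 CN_m(T)\bigl[N_2(e_t^{\leq\delta}/\delta)^{2/m'}+N_{m'}(e_t^{>\delta}/\delta)\bigr]
 \leq\ell^{o(1)}y^{\theta/2-\theta/m}\delta^{-\theta}.
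\]
The total exponent of $y$ is $\theta[(\theta-1)/2-1/m-2\epsilon_0]\geq0$.

\emph{Step 3: proof of \eqref{eq:lln}.}
Put $x=\ell^{c_*/4}$ and $F_\pi=(-1)^{\cyc(\pi)}w_\pi1_{\{w_\pi\leq x\}}1_{\T_\pi}$.
The difference $e_t-\sum_{|\pi|=t}\Delta F_\pi$ has two parts. The part with
$w_\pi>x$ has $N_{m'}\leq\ell^{o(1)}x^{1-\theta/m'}$. The part with $w_\pi\leq x$
and an atypical edge has $N_2\leq\ell^{o(1)}x\ell^{-c_*/2}$, by
Lemma~\ref{lem:L2}. Pair them with $N_m(T)$ and $N_2(T)$, respectively. Their
contribution to \eqref{eq:lln} is at most $\ell^{-c'}$, with $c'>0$ independent
of $a$.

It remains to consider
\[
 Y=\sum_{|\pi|=t}\ \sum_{|\gamma|=n}|I(\pi)\cap I(\gamma)|\,\Delta F_\pi\,\Delta\phi_\gamma .
\]
If $\pi$ and $\gamma$ intersect and are compatible, then $t=n$ and $\pi=\gamma$.
In that case $F_\gamma\phi_\gamma=-w_\gamma\phi_\gamma$. Apply
Lemma~\ref{lem:overlap} to the kernels $F/x$ and $\phi$, with two and with four
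factors. Since disjoint cycles are independent, it gives
\begin{align*}
 \E Y&=-n\mathfrak s1_{\{t=n\}}+O(nx\ell^{-c_*}),\\
 \E Y^2&\leq n^2 1_{\{t=n\}}\Bigl(\mathfrak s^2+\sum_\gamma\E w_\gamma^2\phi_\gamma^2\Bigr)
 +n^2x^2\ell^{-c_*}.
\end{align*}
The last sum over $\gamma$ is at most $\ell^{o(1)}y^2$. Hence
$\E(Y+n\mathfrak s1_{\{t=n\}})^2\leq\ell^{o(1)}(y^2+\ell^{-c_*/2})$. For small $a$,
all the errors are at most $\ell^{o(1)}y\leq\ell^{o(1)}\delta$.
\end{proof}

\subsection{Integration by parts}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Fix $a$ as in Lemma~\ref{lem:test}. Choose $\epsilon$ so small that
$\Lambda\leq y^{-\epsilon_0/2}$ for large $\ell$, whatever the fixed value of
$C_0$. Put $\mathbf e=(e_1,\dots,e_n)$. By the tightness of $P$, it suffices to
prove $\Pp(\mathbf e\in\mathcal B)\to0$ for every $C_0$.

Take the indicator of the $\delta$-neighbourhood of $\mathcal B$ in the maximum
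norm. Convolve it with a product mollifier supported in $[-\delta,\delta]^n$, and
call the result $\chi$. Then $\chi\geq1_{\mathcal B}$, and the partial derivatives
of $\chi$ of order $j\leq2$ are $O(\delta^{-j})$. By Lemma~\ref{lem:rigid}, every
line parallel to the last axis meets its support in a set of diameter
$O(\Lambda\delta)$. Consequently
\[
 \Theta(x):=\int_{-\infty}^{x_n}\chi(x_1,\dots,x_{n-1},s)\,ds
\]
satisfies $\partial_n\Theta=\chi$, and its partial derivatives of order
$j=0,1,2$ are $O(\Lambda\delta^{1-j})$.

Since $\E_i\Delta_iT=0$ and $\mathbf e-\Delta_i\mathbf e$ does not depend on
$\omega_i$,
\[
 n\,\E[T\Theta(\mathbf e)]
 =\sum_i\E\bigl[\Delta_iT\,\{\Theta(\mathbf e)-\Theta(\mathbf e-\Delta_i\mathbf e)\}\bigr].
\]
The left side is $O(\ell^{o(1)}\Lambda\delta)$. On the right, expand $\Theta$ to
first order at $\mathbf e$. By \eqref{eq:taylor}, the remainder is
$O(\ell^{o(1)}\Lambda\delta)$. By \eqref{eq:lln}, the linear term is
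$-n\mathfrak s\,\E\chi(\mathbf e)+O(\ell^{o(1)}\Lambda\delta)$. Therefore
\[
 \Pp(\mathbf e\in\mathcal B)\leq\E\chi(\mathbf e)
 \leq\ell^{o(1)}\Lambda\delta/\mathfrak s\leq\ell^{o(1)}y^{\epsilon_0/2}\longrightarrow0.
 \qedhere
\]
\end{proof}

\section{Conditioning on the keys}\label{sec:keys}

Return to Gaussian attention, with $\omega_i=\bq_i$. Take $r=r_\ell$ if $\tau<2$
and $r=r^{(\alpha)}$ if $\tau>2$, and let $\theta$ be the corresponding
minimizer. The measure $\Qq$ now depends on $K$.

\begin{proposition}\label{prop:verify}
Assume \eqref{eq:regime} with $\tau\in(0,\infty)\setminus\{2\}$. Every subsequence
has a further subsequence along which \textup{(H1)--(H3)} hold for almost every
sequence of key matrices. If $\tau<2$, then $b=\sqrt L$ and the limit in
\textup{(H3)} is Gaussian. If $\tau>2$, then in addition
\begin{equation}\label{eq:intensity}
 \sum_j\E[h(A_{1j})\mid K]\longrightarrow\int h\,d\nu_\alpha
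\end{equation}
for every continuous $h$ on $[0,1]$ with $|h(w)|\leq Cw^\theta$.
\end{proposition}

It is enough to prove the limits in probability, and to bound $\E_K\Qq(\T^c)$ by
a negative power of $\ell$. Markov's inequality and a diagonal subsequence then
give the proposition. One may assume that $\theta$ and $\beta^2/p$ converge, and
also $v_*$ when $\tau<2$.

For a query $\bq$, put $v=\norm\bq^2/p$ and $x_j=\bq^\top\bk_j/\norm\bq$. Given
$\bq$, the $x_j$ are independent standard Gaussians. They are independent of the
components of the keys orthogonal to $\bq$, and the logits are
$\beta\sqrt v\,x_j$. Set
\[
 \mu_*=\theta\beta\sqrt{v_*}\quad(\tau<2),\qquad\qquad
 v_*=1,\quad\mu_*=\sqrt{2L}\quad(\tau>2).
\]
In both cases $cL\leq\mu_*^2\leq2L$, and $v_*$ is bounded.

\subsection{Typical pairs}

For a small constant $\delta>0$, let $\T_0$ consist of the pairs $(\bq,j)$ with
\[
 |v-v_*|\leq\delta^2,\qquad |x_j-\mu_*|\leq\delta\sqrt L,\qquad
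 \norm{\bk_j}^2\leq2p+4L .
\]
On $\T_0$, the cosine of the angle between $\bq$ and $\bk_j$ is at least
$c\sqrt{L/p}$. A spherical cap of cosine $s$ has measure at most $e^{-ps^2/2}$
\cite[Lemma~2.2]{Ball}, and the direction of $\bq$ is independent of its length.
Hence there is $c_0\in(0,1]$, independent of $\delta$, such that for every $K$,
every $j$ and every radial probability density $f$ relative to the Gaussian law,
\begin{equation}\label{eq:cap}
 \E_\bq\bigl[f(\bq)1_{\T_0}(\bq,j)\bigr]\leq\ell^{-2c_0}.
\end{equation}

Put $D=\ell^{1+3\delta}e^{-\mu_*^2/2}\in[\ell^{3\delta},\ell]$. Given $\bq$, the
number of $j$ with $x_j\geq\mu_*-\delta\sqrt L$ is binomial, with mean at most
$D\ell^{-\delta}$. It exceeds $D$ with probability at most $e^{-D}$. Let $\T_1$
be $\T_0$ with the queries for which this happens removed. Since $W\leq\ell$, the
expected $\Qq$-mass removed is smaller than every power of $\ell$. The second
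condition in \eqref{eq:sparse} holds on $\T_1$.

\subsection{The range $\tau<2$}

Replace the row normalizer by its mean given $\bq$, and define
\[
 \widehat W_j=\frac{e^{\beta\sqrt v\,x_j-\beta^2v/2}}{\ell r},\qquad
 \mu=\theta\beta\sqrt v,\qquad
 f(\bq)=\ell^{1-\theta}r^{-\theta}e^{\theta(\theta-1)\beta^2v/2}.
\]
Then $\ell\widehat W_j^\theta=f(\bq)e^{\mu x_j-\mu^2/2}$, and $\E f=1$ by the
definition of $r$. Under the probability measure with density
$\ell\widehat W_1^\theta$, the query is $\mathcal N(0,v_*I_p)$. Given the query,
$x_1$ is $\mathcal N(\mu,1)$. The other coordinates of the keys keep their law.
Gaussian and chi-square tail bounds, with $p\geq cL$, show that this measure
gives mass at most $\ell^{-c}$ to $\T_0^c$. Furthermore,
\begin{equation}\label{eq:logW}
 \log\widehat W_1=-\mathfrak m+\beta\sqrt v\,(x_1-\mu)+(\theta-\tfrac12)\beta^2(v-v_*),
 \qquad \mathfrak m=\frac{g(\theta)}\theta-g'(\theta).
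\end{equation}
By Proposition~\ref{prop:edge}, $\mathfrak m\geq0$, with equality if $\theta<2$.
Under the same measure, $(\log\widehat W_1+\mathfrak m)/\sqrt L$ converges to a
centered Gaussian variable with positive finite variance.

On $\T_0$, one has $\widehat W_j\leq\ell^{C\delta}$ and
$\widehat W_j^\theta\leq f(\bq)\ell^{C\delta}/D$. For small $\delta$,
\eqref{eq:cap} therefore gives
\begin{equation}\label{eq:column}
 \E_\bq\bigl[\widehat W_j^\theta1_{\T_0}\bigr]\leq\tfrac14\ell^{-c_0}/D .
\end{equation}

The true normalizer is restored next; write $W_j=W(\bq,j)$. If
$\theta\beta^2v>2L$, then $v>\theta_0v_*$ and
$\sum_jW_j^\theta\leq r^{-\theta}\leq f(\bq)$. Such queries have expected
$\Qq$-mass at most $\ell^{-c}$.

For the other queries, $s=\beta\sqrt v$ satisfies $s^2\leq2L/\theta_0$. The
variables $e^{sx_j-s^2/2}1_{\{x_j\leq s+L^{1/4}\}}$ have mean $1-o(1)$ and are
bounded by $\ell^{1/\theta_0+o(1)}$. Bernstein's inequality gives, for fixed
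$\epsilon>0$,
\[
 \Pp\Bigl(\frac1\ell\sum_{j\geq2}e^{sx_j-s^2/2}\leq1-\epsilon\,\Bigm|\,\bq\Bigr)
 \leq e^{-\ell^c}.
\]
Thus $W_j\leq2\widehat W_j$ except with probability $e^{-\ell^c}$. The set
$\T=\T_1\cap\{W\leq2\widehat W\}$ now satisfies (H2), if $\delta$ is small in
terms of $\eta$.

The average in the last display has conditional mean at most one, so it tends to
one in probability. The missing term is $r\widehat W_1$, which is at most
$\ell^{-c}$ on $\T_0$ for small $\delta$. Hence $W_1/\widehat W_1\to1$ in
probability under the density $\ell\widehat W_1^\theta$. With the preceding
bounds, this gives $\E\sum_j|W_j^\theta-\widehat W_j^\theta|\to0$.

Finally, let $h$ be bounded and Lipschitz. The sum
\[
 \sum_j\E_\bq\bigl[\widehat W_j^\theta1_{\T_0}\,
 h\bigl((\log\widehat W_j+\mathfrak m)/\sqrt L\bigr)\bigr]
\]
has independent terms, each a function of one key. By \eqref{eq:column}, its
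variance is $O(\ell^{-c_0})$. Its mean converges to the Gaussian integral of $h$.
This proves (H1) and (H3).

\subsection{The range $\tau>2$}

Here $W\leq C$, $\sum_jW_j^\theta\leq C$ and $D=\ell^{3\delta}$. Take $\T=\T_1$.
For small $\delta$, \eqref{eq:cap} with $f=1$ gives \eqref{eq:sparse}. Except with
probability $\ell^{-c}$,
\[
 |v-1|\leq\delta^2,\qquad
 \mu_*-\tfrac12\delta\sqrt L\leq\max_jx_j\leq\mu_*+\delta\sqrt L .
\]
On this event, each attention weight with $x_j<\mu_*-\delta\sqrt L$ is at most
$\ell^{-c}$. The $\theta$th powers of those weights sum to at most
$\ell^{-c(\theta-1)}$. The component of $\bk_j$ orthogonal to $\bq$ is independent
of the weights, and its squared length exceeds $2p$ with probability at most
$\ell^{-c}$. This proves (H2).

Choose $u_\ell$ with $\ell\,\Pp(x_1>u_\ell)=1$. Since $v\to1$ in probability, the
Gaussian tail asymptotics show that the points $e^{\beta\sqrt v(x_j-u_\ell)}$
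converge to a Poisson process with intensity $\alpha s^{-1-\alpha}ds$. Given
$\bq$ with $v=1+o(1)$, the expected sum of the points below $\epsilon$ is
$O(\epsilon^{1-\alpha})+o(1)$. The normalized row therefore converges to the
Poisson--Dirichlet law with parameters $(\alpha,0)$, whose intensity is
$\nu_\alpha$ \cite{PY}. This is the classical limit for the random energy model.

For two independent queries, the correlation of $x_j$ and $x_j'$ is at most $1/2$
in modulus with probability tending to one. In that case
\[
 \ell\,\Pp(x_1>u_\ell-1,\ x_1'>u_\ell-1)\leq\ell^{-1/3+o(1)},
\]
so the two limiting Poisson processes are independent. The bounded variables
$\sum_jh(A_{1j})$ and $\sum_jh(A_{2j})$ are thus asymptotically independent.
Their covariance is the variance of the left side of \eqref{eq:intensity}, which
proves \eqref{eq:intensity}.

It follows that $\Qq(1)\to\varphi_\alpha(\theta)/r^\theta=1$, and that the
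$\Qq$-law of $rW$ converges to $\mathrm{Beta}(\theta-\alpha,\alpha)$. By
Proposition~\ref{prop:alpha}, (H3) holds with $b=1$ and
$\mathfrak m=\log r-(\log\varphi_\alpha)'(\theta)$. This completes the proof of
Proposition~\ref{prop:verify}.\qed

\section{Completion of the proof}\label{sec:completion}

Fix a subsequence and a sequence of key matrices as in
Proposition~\ref{prop:verify}. The conditional limits found below depend on
neither choice, so they also hold unconditionally along the full sequence.

\subsection{No outliers for $\tau<2$}

For fixed $t$,
\[
 \Pp(\exists\gamma:\ |\gamma|=t,\ w_\gamma>1)
 \leq\Qq^{\otimes t}\bigl[w^{-\theta}1_{\{w>1\}}\bigr],\qquad
 \log w=\sqrt L\,(\xi_1+\dots+\xi_t)-t\mathfrak m .
\]
The sum of the $\xi_i$ has a continuous limit law. Hence the mass of
$\{0<\log w\leq C\}$ tends to zero for every $C$, and so does the right side.
With \eqref{eq:nolong}, this gives $\max\{1,\rho_1/r\}\to1$ in probability.
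Theorem~\ref{thm:general} now proves part (i).

\subsection{Poisson outliers for $\tau>2$}

Fix $\epsilon>0$ and a bound on the cycle length. A cycle whose $A$-weight
exceeds $\epsilon$ uses only entries greater than $\epsilon$. Each row has at
most $1/\epsilon$ such entries, and (H2) gives
$\max_j\Pp(A_{1j}>\epsilon\mid K)\to0$.

Compute the joint factorial moments of the counts of these cycles, sorted by
length and weight. Vertex-disjoint cycles are independent. By
\eqref{eq:intensity}, their contribution converges to the corresponding product
of the intensities $t^{-1}\nu_\alpha^{\circledast t}$. If two distinct cycles
intersect, their union has a vertex with two in-neighbours. Sum the labels as in
Step~3 of Lemma~\ref{lem:overlap}, with $1_{\{A_{ij}>\epsilon\}}$ on every edge.
All steps cost $O(1)$, and in a suitable order at least one costs $o(1)$. Thus
the cycle weights of bounded length converge jointly to the independent processes
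$\Pi_t$.

Proposition~\ref{prop:upper}, \eqref{eq:nolong} and Hurwitz's theorem give the
convergence to $\Xi_\alpha$. Theorem~\ref{thm:general} gives the limit of each
$|\lambda_k|$.

It remains to show that $\Xi_\alpha$ is finite. Let $Z_t$ be a random walk whose
steps are distributed as $\log(w/r)$, with
$w\sim\mathrm{Beta}(\theta-\alpha,\alpha)$. The Kolmogorov--Rogozin inequality
bounds the probability that $Z_t$ lies in any unit interval by $C/\sqrt t$.
Therefore
\[
 0<\nu_\alpha^{\circledast t}\bigl((r^t,1)\bigr)
 =\E\bigl[e^{-\theta Z_t}1_{\{Z_t>0\}}\bigr]\leq C/\sqrt t .
\]
The total number of polygons in $\Xi_\alpha$ is thus Poisson with a finite
positive mean. This completes the proof of Theorem~\ref{thm:main}.\qed

\section{Head dimension and branch selection}\label{sec:branches}

The first corollary includes the proportional head dimensions of
\cite{HCK,Jerschow}.

\begin{corollary}\label{cor:large}
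Assume $p/L^2\to\infty$ and $\beta^2/L\to\tau\in(0,2)$. For each fixed $k\geq2$,
\[
 |\lambda_k(A)|=(1+o_{\Pp}(1))
 \begin{cases}
 e^{\beta^2/2}/\sqrt\ell,&\beta^2\leq L/2,\\
 \exp\{-(\sqrt{2L}-\beta)^2/2\},&\beta^2\geq L/2 .
 \end{cases}
\]
\end{corollary}

\begin{proof}
Uniformly on $[1,2]$, one has $g(s)/s=L/s-L+(s-1)\beta^2/2+o(1)$. The main term
is minimized at $s=\min\{2,\sqrt{2L}/\beta\}$.
\end{proof}

\begin{corollary}\label{cor:log}
Assume $p/L\to\psi\in(0,\infty)$ and $\beta^2/L\to\tau\in(0,2)$. Let $v_\psi>1$
solve $3(v_\psi-1)-\log v_\psi=2/\psi$, and put
\[
 \tau_1(\psi)=\frac\psi2\Bigl(1-\frac1{v_\psi}\Bigr)<\frac12 .
\]
Fix $k\geq2$. If $\tau<\tau_1(\psi)$, then
\[
 \ell\,|\lambda_k(A)|^2\,(1-2\beta^2/p)^{p/2}\xrightarrow{\Pp}1 .
\]
If $\tau>\tau_1(\psi)$, then for large $\ell$ the minimizer $\theta$ lies in
$(1,2)$, it is the unique zero of \eqref{eq:entropy}, and
\[
 \log|\lambda_k(A)|=-L+(\theta-\tfrac12)\beta^2v(\theta)+o_{\Pp}(1).
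\]
\end{corollary}

\begin{proof}
If $2\beta^2<p$, then at $s=2$ the right side of \eqref{eq:entropy} equals
$\frac p2\bigl(3(v-1)-\log v\bigr)-L$, where $v=(1-2\beta^2/p)^{-1}$. Its sign
selects the branch. If $2\beta^2\geq p$, the minimizer is always less than $2$.
On the interior branch, $\log r_\ell=g(\theta)/\theta=g'(\theta)$. The bound
$\tau_1<1/2$ follows from $\log v<v-1$.
\end{proof}

A head dimension of order $\log\ell$ therefore brings the freezing transition
forward. It affects neither the condensation threshold $\tau=2$ nor the limit law
beyond it. In that last range, the edge returns to the second-moment branch
$\sqrt{1-\alpha}$ at $\tau=2/\alpha_c^2\approx4.3$.

\begin{thebibliography}{99}\raggedright
\bibitem{Ball} K.~Ball, An elementary introduction to modern convex geometry,
in \emph{Flavors of Geometry}, Cambridge University Press, 1997.
\bibitem{BZ} A.~Basak and O.~Zeitouni, Outliers of random perturbations of
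Toeplitz matrices with finite symbols, \emph{Probab. Theory Related Fields} 178 (2020).
\bibitem{BCCP} C.~Bordenave, P.~Caputo, D.~Chafa\"i and D.~Piras, Spectrum of
large random Markov chains: heavy-tailed weights on the oriented complete graph,
\emph{Random Matrices Theory Appl.} 6 (2017); arXiv:1610.01836.
\bibitem{BCG} C.~Bordenave, D.~Chafa\"i and D.~Garc\'ia-Zelada, Convergence of
the spectral radius of a random matrix through its characteristic polynomial,
\emph{Probab. Theory Related Fields} 182 (2022).
\bibitem{BQZ} C.~Bordenave, Y.~Qiu and Y.~Zhang, Spectral gap of sparse
bistochastic matrices with exchangeable rows,
\emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 56 (2020).
\bibitem{BordZhu} C.~Bordenave and Y.~Zhu, A second eigenvalue lower bound for
the directed configuration model, arXiv:2611.07104.
\bibitem{Coste} S.~Coste, Sparse matrices: convergence of the characteristic
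polynomial seen from infinity, arXiv:2106.00593.
\bibitem{CZ} S.~Coste and Y.~Zhu, The spectral edge of sparse directed
Erd\H{o}s--R\'enyi graphs, arXiv:2609.18369.
\bibitem{Derrida} B.~Derrida, Random-energy model: an exactly solvable model of
disordered systems, \emph{Phys. Rev. B} 24 (1981).
\bibitem{DES} B.~Derrida, M.~R.~Evans and E.~R.~Speer, Mean field theory of
directed polymers with random complex weights, \emph{Comm. Math. Phys.} 156 (1993).
\bibitem{DS} B.~Derrida and H.~Spohn, Polymers on disordered trees, spin glasses,
and traveling waves, \emph{J. Stat. Phys.} 51 (1988).
\bibitem{GG} A.~Giorlandino and S.~Goldt, Two failure modes of deep transformers
and how to avoid them: a unified theory of signal propagation at initialisation,
preprint, 2025.
\bibitem{HCK} T.~Hayase, B.~Collins and R.~Karakida, Gaussian equivalence for
self-attention: asymptotic spectral analysis of attention matrix, AISTATS 2026;
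arXiv:2510.06685.
\bibitem{Jerschow} A.~Jerschow, Bulk-edge sticking beyond the Perron mode in
Gaussian softmax attention, arXiv:2609.23949.
\bibitem{Saada} T.~Nait Saada, A.~Naderi and J.~Tanner, Mind the gap: a spectral
analysis of rank collapse and signal propagation in attention layers, ICML 2025.
\bibitem{PY} J.~Pitman and M.~Yor, The two-parameter Poisson--Dirichlet
distribution derived from a stable subordinator, \emph{Ann. Probab.} 25 (1997).
\bibitem{Stein} C.~Stein, \emph{Approximate Computation of Expectations},
Institute of Mathematical Statistics, 1986.
\end{thebibliography}

\end{document}
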